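# EXACT ALMOST SURE RATES FOR PREDICTIVE DISTRIBUTIONS OF EXCHANGEABLE INDICATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider exchangeable indicators $X_1,X_2,\ldots$ with sample mean $\overline X_n$, limit frequency $V$ and arbitrary prior $\pi$ (the law of $V$), and put

$$C_n=\sqrt n\,\{\overline X_n-E(X_{n+1}\mid X_1,\ldots,X_n)\}.$$

We prove that, a.s. on $\{0<V<1\}$, $\limsup_n|C_n|$ lies between $1/7$ and $2$ times $\sqrt{V(1-V)}\,\min\{\kappa(V),\sqrt{\kappa(V)}\}$. Here $\kappa(v)\in[0,\infty]$ measures the imbalance of $\pi$ between the two sides of $v$. This characterizes the priors for which $C_n$ is a.s. bounded and those for which $C_n\to0$ a.s. We also characterize, through the Gaussian smoothing of $\pi$, the priors for which $\sqrt n\,C_n$ converges a.s., and we identify the limit. An a.e. differentiable density is sufficient, an a.e. approximately differentiable density on $(0,1)$ is necessary, and neither implication can be reversed. The results follow from an exact formula for the upper and lower limits of the normalized error on $\{\kappa(V)<\infty\}$.

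*Mathematics Subject Classification.* 60G09, 60F15, 62F15, 28A15.

*Key words and phrases.* Almost sure convergence – Bayesian predictive inference – Doubling measure – Exchangeability – Predictive distribution – Tangent measure.

## 1. Introduction and motivations

When the probability of a further success is hard to compute, it is common to replace it by the frequency of past successes. This paper asks how large the resulting error is along the sequence actually observed.

Throughout, $(X_n)$ is an exchangeable sequence of indicators, $\mathcal G_n=\sigma(X_1,\ldots,X_n)$, $\overline X_n=\frac1n\sum_{i=1}^nX_i$ and $V=\limsup_n\overline X_n$. The law $\pi$ of $V$ is the prior, and $F$ is its distribution function. For constants $a_n>0$, set

$$C(a_n)=a_n\{\overline X_n-E(X_{n+1}\mid\mathcal G_n)\},\qquad C_n=C(\sqrt n),\qquad D_n=C(n)=\sqrt n\,C_n .$$

Berti, Crimaldi, Pratelli and Rigo [2, Theorems 2 and 4] obtained three conclusions, each from a sufficient condition on $\pi$:

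- $C_n$ converges stably if $\pi$ has no singular continuous part;
- $E|C_n|^r\to0$ for all $r>0$ if $\pi$ is absolutely continuous;
- $D_n$ converges a.s. if $\pi$ has a density $f$ such that $f(x)x^a(1-x)^b$ is Lipschitz for some $a,b<1$.

In [3], they treated more general sequences and replaced the Lipschitz condition by a mean square one.

Here nothing is assumed on $\pi$. We determine all priors for which

$$E(X_{n+1}\mid\mathcal G_n)=\overline X_n+o(1/\sqrt n)\quad\text{a.s.},\tag{1}$$

and all priors for which there is a real random variable $D$ with

$$E(X_{n+1}\mid\mathcal G_n)=\overline X_n-D/n+o(1/n)\quad\text{a.s.}\tag{2}$$

The first order is governed by

$$\kappa(v)=\limsup_{h\downarrow0}\Big|\log\frac{F(v+h)-F(v)}{F(v)-F(v-h)}\Big|,$$

where $\kappa(v)=\infty$ if one of the two increments vanishes for some $h>0$. Theorem 8 states that, a.s. on $\{0<V<1\}$,

$$\frac17\min\{\kappa(V),\sqrt{\kappa(V)}\}\ \le\ \frac{\limsup_n|C_n|}{\sqrt{V(1-V)}}\ \le\ 2\min\{\kappa(V),\sqrt{\kappa(V)}\}.\tag{3}$$

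Hence (1) holds if and only if $\kappa=0$, $\pi$-a.e. on $(0,1)$.

For the second order, let $\phi_h$ be the $\mathcal N(0,h^2)$ density and define

$$f_h(y)=\int\phi_h(y-x)\,\pi(dx),\qquad s(y,h)=\frac{f_h'(y)}{f_h(y)},$$

$$\Gamma=\Big\{v\in(0,1):\ \limsup_{h\downarrow0}\ \sup_{|y-v|\le h}|s(y,h)|<\infty\Big\}.$$

Theorem 10 states that (2) holds if and only if $\pi((0,1)\setminus\Gamma)=0$. In that case $\pi$ has a density $f$ on $(0,1)$, the approximate derivative $f'$ exists $\pi$-a.e. there, and

$$D=2V-1-V(1-V)\frac{f'(V)}{f(V)}\quad\text{on }\{0<V<1\}.\tag{4}$$

Both theorems rest on Theorem 1, which allows any $a_n$ with $a_n/\sqrt n$ nondecreasing and $a_n/n$ nonincreasing. It computes $\limsup_nC(a_n)$ and $\liminf_nC(a_n)$ on $\{\kappa(V)<\infty\}$, and shows that $C(a_n)$ is a.s. unbounded on the rest of $\{0<V<1\}$.

Four remarks place these results in context.

(i) For smooth positive densities, (4) belongs to the classical theory of posterior expansions; see [12]. For arbitrary priors, a.s. upper bounds of iterated logarithm type are in [9]. The mean square behaviour of the posterior mean under singular priors, for Gaussian observations, is studied in [16]. We know of no earlier necessary and sufficient condition for (1) or (2).

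(ii) The proofs of (2) in [2] and [3] bound the martingale $D_n$ in $L^1$. That is possible exactly when $x(1-x)\pi(dx)$ has a density of bounded variation (Subsection 4.1). Many more priors satisfy (2), including some with continuous, nowhere Hölder densities. On the other hand, (2) can fail for a density which is Hölder of every order less than 1 (Subsection 4.2).

(iii) Several ideas are borrowed from harmonic analysis. Comparing a harmonic function along random paths with the same function in cones, and using planarity to do so, goes back to [7]; see also [6]. The link between differentiability and boundedness in cones of a smoothed derivative is modelled on [15]. The quotient defining $\kappa$ is that of Beurling and Ahlfors [5]. Uniform bounds on it are known to be related to logarithmic derivatives of smoothed measures; see [1] and [10]. Tangent measures are due to Preiss [14].

(iv) Our statements hold a.s. under the exchangeable law, that is, for $\pi$-almost every value of $V$. They concern indicators only, since Lemma 2 uses the fact that two paths in Pascal's triangle cannot cross without meeting.

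## 2. Local behaviour of the prior

We regard $\pi$ as a measure on $\mathbb R$. We write $\lambda$ for Lebesgue measure, $\pi(a,b)$ for the mass of an open interval, $B(v,h)=(v-h,v+h)$ and $\sigma(v)=\sqrt{v(1-v)}$. A function has an *approximate derivative* at $v$ if its difference quotients converge along a measurable set with Lebesgue density 1 at $v$. We use the density theorem [13, Corollary 2.14]: if $H$ is a Borel set, then $\pi(B(v,h)\setminus H)=o\big(\pi(B(v,h))\big)$ as $h\downarrow 0$, for $\pi$-almost all $v\in H$.

Note that $\kappa=\infty$ at the atoms of $\pi$ and outside $(0,1)$. If $\kappa(v)<q<\infty$, a monotone limit in $h$ shows that, for all small $h$,

$$\pi\{v\}=0,\qquad \pi(v-h,v)>0,\qquad e^{-q}\le\frac{\pi(v,v+h)}{\pi(v-h,v)}\le e^{q}.\tag{5}$$

Let $T_K$ be the Borel set of those $v$ such that

$$0<\pi(B(v,2h))\le K\min\{\pi(v-h,v),\,\pi(v,v+h)\}\quad\text{for all }h>0,\tag{6}$$

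and let $T=\bigcup_{K\in\mathbb N}T_K$. Then $T\subset\{\kappa<\infty\}$. To prove $v\in T$, it is enough to check (6) for small $h$. If $v\in T_K$, then $\pi(B(v,2^jh))\le K^j\pi(B(v,h))$. Summing over dyadic annuli gives, for each $c>0$,

$$\int e^{-c(x-v)^2/h^2}\pi(dx)\le K'\,\pi(B(v,h))\quad\text{for all }h>0,\tag{7}$$

where $K'$ depends only on $K$ and $c$.

For $v\in T$, put $\pi_{v,h}(\cdot)=\pi(v+h\,\cdot)/\pi(B(v,h))$. These measures have polynomial growth, uniformly in $h$. So every sequence $r_j\to0$ has a subsequence along which $\pi_{v,r_j}$ converges vaguely. A limit $\nu$ is called a *tangent measure* at $v$; it is nonzero, as $\nu[-1,1]\ge1$. Integrals of continuous functions with Gaussian decay converge as well. Thus, if $s_\nu$ is defined from $\nu$ as $s$ is from $\pi$, then along the subsequence

$$r_j\,s(v+r_jz,\,r_jr)\to s_\nu(z,r)\quad\text{for each }r>0,\text{ locally uniformly in }z.\tag{8}$$

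We call $v$ *flat* if $v\in T$ and $\lambda/2$ is the only tangent measure at $v$.

Let $R_{y,h}$ be the law of $(x-y)/h$ under the probability $\phi_h(y-x)\pi(dx)/f_h(y)$, and let $M_j=M_j(y,h)$ be its $j$-th moment. Differentiation gives

$$hs=M_1,\qquad h^2\partial_ys=M_2-M_1^2-1,\qquad h^2\partial_hs=M_3-M_1M_2-2M_1 .$$

Fix $v\in T$ and $A>0$. By (7), each $M_j$ is bounded on $|y-v|\le Ah$. If $v$ is flat, $M_j$ tends uniformly there, as $h\downarrow0$, to the $j$-th moment of $\mathcal N(0,1)$. Consequently, uniformly for $|y-v|\le Ah$ and $|y'-y|+|h'-h|\le Ah^2$,

$$h\,s(y,h)=O(1)\quad\text{and}\quad s(y',h')-s(y,h)=O(1),\qquad\text{both being }o(1)\text{ if }v\text{ is flat}.\tag{9}$$

Finally, *every $v\in\Gamma$ is flat*. Indeed, for $|t|\le1$,

$$\int e^{tz}R_{v,h}(dz)=e^{t^2/2}\,\frac{f_h(v+th)}{f_h(v)}\to e^{t^2/2}.$$

By the continuity theorem for moment generating functions, $R_{v,h}\to\mathcal N(0,1)$ weakly. Dividing by the Gaussian weight yields

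$$\frac{\pi(v+hI)}{h\,f_h(v)}\to\lambda(I)\quad\text{for every bounded interval }I,\tag{10}$$

which implies flatness.

## 3. Main results

Two familiar cases mark the extremes. If $\pi=\delta_v$ with $0<v<1$, then $\kappa(v)=\infty$, and $C_n=\sqrt n(\overline X_n-v)$ is a.s. unbounded. If $\pi$ is beta with parameters $a,b$, then $\kappa=0$ on $(0,1)$ and $D_n\to(a+b)V-a$ a.s., in agreement with (4).

To describe the general case, let

$$h_n=h_n(v)=\frac{\sigma(v)}{\sqrt n},\qquad \psi_n(v,t)=2v-1-v(1-v)\,s(v+th_n,\,h_n)\qquad(0<v<1).$$

The function $\psi_n$ is determined by the prior and does not involve the data.

**Theorem 1.** *Let $\pi$ be any prior and $A>0$. Let $a_n>0$ be such that $a_n/\sqrt n$ is nondecreasing and $a_n/n$ is nonincreasing. Then, a.s. on $\{\kappa(V)<\infty\}$,*

$$\begin{aligned}\limsup_nC(a_n)&=\limsup_n\frac{a_n}{n}\max_{|t|\le A}\psi_n(V,t),\\ \liminf_nC(a_n)&=\liminf_n\frac{a_n}{n}\min_{|t|\le A}\psi_n(V,t),\end{aligned}\tag{11}$$

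*infinite values being allowed. Moreover, $\limsup_n|C(a_n)|=\infty$ a.s. on $\{0<V<1,\ \kappa(V)=\infty\}$, and $C(a_n)\to0$ a.s. on $\{V\in\{0,1\}\}$.*

If $\pi(0,1)=0$, then $C(a_n)=0$ a.s. So assume $\pi(0,1)>0$ from now on. Let $P_v$ be the law under which the $X_i$ are i.i.d. with mean $v$. By de Finetti's theorem, $P_v$ is the conditional law of $(X_n)$ given $V=v$. Put $S_n=n\overline X_n$ and, for $0\le k\le n$,

$$\ell(x)=x^k(1-x)^{n-k},\quad \pi_{n,k}(dx)=\frac{\ell(x)\,\pi(dx)}{\int\ell\,d\pi},\quad p(n,k)=\int x\,\pi_{n,k}(dx),\quad d(n,k)=k-np(n,k).$$

We always use the versions $E(X_{n+1}\mid\mathcal G_n)=p(n,S_n)$ and $D_n=d(n,S_n)$. The sequence $(D_n)$ is a martingale, that is,

$$d(n,k)=p(n,k)\,d(n+1,k+1)+(1-p(n,k))\,d(n+1,k).\tag{12}$$

Also, $\ell$ has its maximum at $k/n$, and $(\log\ell)''\le-n$ on $(0,1)$. Hence, for $0<u<1$,

$$\ell(x)\le\ell(u)\,e^{-n(x-u)^2/2}\quad\text{if } k/n\le u\le x\le1\ \text{ or }\ 0\le x\le u\le k/n.\tag{13}$$

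The proof of Theorem 1 takes six lemmas. The first says that the observed path does not miss large values of $d$ in the parabolic region $|k-nv|\le A\sqrt n$.

**Lemma 2.** *Let $0<v<1$ and let $(a_n)$ be as in Theorem 1. Then, $P_v$-a.s.,*

$$\limsup_n\frac{a_n}{n}\,d(n,S_n)\ \ge\ \sup_{A>0}\ \limsup_n\ \frac{a_n}{n}\max_{|k-nv|\le A\sqrt n}d(n,k).$$

*The same holds with $-d$ in place of $d$.*

*Proof.* Write $b_n=a_n/n$ and fix $A,\epsilon>0$. Let $L$ be the upper limit on the right for this $A$. Choose $n_j\to\infty$ and $k_j$ with $|k_j-n_jv|\le A\sqrt{n_j}$ and $b_{n_j}d(n_j,k_j)\to L$.

By (12), every node $(n,k)$ has a successor at which $d$ is at least $d(n,k)$. So there is a deterministic path $\gamma_j(m)$, $m\ge n_j$, with $\gamma_j(n_j)=k_j$ and increments in $\{0,1\}$, along which $d(m,\gamma_j(m))$ is nondecreasing. Put $N_j=\lfloor(1+\epsilon)n_j\rfloor$ and

$$E_j=\begin{cases}\{S_{n_j}\le n_jv-A\sqrt{n_j},\ \ S_{N_j}\ge N_jv\}&\text{if }\gamma_j(N_j)\le N_jv,\\[2pt] \{S_{n_j}\ge n_jv+A\sqrt{n_j},\ \ S_{N_j}\le N_jv\}&\text{otherwise.}\end{cases}$$

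The central limit theorem gives $\liminf_jP_v(E_j)>0$. The event that infinitely many $E_j$ occur therefore has positive probability. By the Hewitt–Savage law, it has probability 1.

On $E_j$, the integer sequence $S_m-\gamma_j(m)$ is nonpositive at one end of $[n_j,N_j]$ and nonnegative at the other. Its steps have size at most 1, so it vanishes at some $m\in[n_j,N_j]$. For that $m$,

$$d(m,S_m)\ge d(n_j,k_j)\quad\text{and}\quad(1+\epsilon)^{-1/2}\le b_m/b_{n_j}\le1 .$$

Thus $\limsup_m b_m\,d(m,S_m)\ge\min\{L,\,L/\sqrt{1+\epsilon}\}$, $P_v$-a.s. Let $\epsilon\to0$ and $A\to\infty$ along sequences. Since $-d$ also satisfies (12), the same proof applies to it. □

The opposite inequality is not automatic, because the path leaves every parabolic region around $V$ infinitely often. The next lemma shows that it remains in the regions around other good points.

**Lemma 3.** *If $H\subset T$ is a Borel set, then $\sqrt n\,\operatorname{dist}(\overline X_n,H)\to0$ a.s. on $\{V\in H\}$.*

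*Proof.* Up to a $\pi$-null set, $H$ is a countable union of compact sets, each contained in some $T_K$. So assume that $H$ is compact and $H\subset T_K$.

Fix $\epsilon>0$. Put $h=\epsilon/\sqrt n$ and $y=k/n$, and suppose $\operatorname{dist}(y,H)\ge h$. If $H\cap(y,1)$ is nonempty, let $u$ be its least point. The interval $(u-h,u)$ lies in $(y,u)$. It therefore misses $H$, and $\ell\ge\ell(u)$ on it. By (13), (7) and (6),

$$\int_{H\cap(y,1)}\ell\,d\pi\le\ell(u)\int e^{-n(x-u)^2/2}\pi(dx)\le K''\ell(u)\,\pi(u-h,u)\le K''\int_{H^c}\ell\,d\pi,$$

where $K''$ depends only on $K$ and $\epsilon$. The part of $H$ to the left of $y$ is treated in the same way. Hence $\pi_{n,k}(H)\le2K''/(1+2K'')$.

On the other hand, $\pi_{n,S_n}(H)=P(V\in H\mid\mathcal G_n)\to1$ a.s. on $\{V\in H\}$. So, a.s. on this event, $\operatorname{dist}(\overline X_n,H)<\epsilon/\sqrt n$ eventually. □

**Lemma 4.** *Let $0<v<1$. Suppose there is $K<\infty$ such that, for every $A>0$,*

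$$\limsup_n\ n^{-1/2}\max_{|k-nv|\le A\sqrt n}|d(n,k)|\le K.$$

*Then $v\in T$.*

*Proof.* Take $k=\lfloor nv\rfloor$, and let $Q_n$ be the law of $z=(x-v)/h_n$ under $\pi_{n,k}$. Fix $\theta>0$ and integers $j_n\sim\theta v/h_n$. The function $(x/v)^{j_n}=(1+h_nz/v)^{j_n}$ is nonnegative and nondecreasing for $x\in[0,1]$, and it tends to $e^{\theta z}$ locally uniformly in $z$. Further,

$$\int\Big(\frac xv\Big)^{j_n}\pi_{n,k}(dx)=\prod_{i=0}^{j_n-1}\frac{p(n+i,k+i)}{v}=\prod_{i=0}^{j_n-1}\Big(1+\frac{i(1-v)+k-nv-d(n+i,k+i)}{v(n+i)}\Big).$$

Since $j_n=O(\sqrt n)$, the hypothesis applies to all the nodes $(n+i,k+i)$, and each factor is $1+O(n^{-1/2})$. Taking logarithms,

$$\limsup_n\Big|\log\int\Big(\frac xv\Big)^{j_n}\pi_{n,k}(dx)-\frac{\theta^2}2\Big|\le\frac{K\theta}{\sigma(v)} .$$

Powers of $(1-x)/(1-v)$ give the corresponding estimate for $e^{-\theta z}$. By Markov's inequality, $(Q_n)$ is tight. Using $2j_n$ in place of $j_n$ gives uniform integrability. So every weak limit point $Q$ of $(Q_n)$ satisfies

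$$\int e^{\theta z}Q(dz)\ge\exp\{\theta^2/2-K|\theta|/\sigma(v)\}\quad\text{for all real }\theta.$$

In particular, $Q$ charges both $(0,\infty)$ and $(-\infty,0)$.

It follows that $\liminf_nQ_n(0,R)>0$ for some $R$. Otherwise $Q_{n_j}(0,j)\to0$ along some sequence $n_j\to\infty$, and a limit point would vanish on $(0,\infty)$. Enlarging $R$, we also have $\liminf_nQ_n(-R,0)>0$. Since $\ell(v+h_nz)/\ell(v)\to e^{-z^2/2}$ locally uniformly, there is $c>0$ such that

$$\min\{\pi(v-Rh_n,v),\,\pi(v,v+Rh_n)\}\ge c\,\pi(B(v,3Rh_n))>0\quad\text{for large }n.$$

Every small $h$ lies in $[Rh_n,\frac32Rh_n]$ for some large $n$. This gives (6) for small $h$. □

**Lemma 5.** *Let $v\in T$ and $A>0$. Uniformly for $|t|\le A$ and $|k-n(v+th_n)|\le1$,*

$$d(n,k)=\psi_n(v,t)+O(1).$$

*If $v$ is flat, the error is $o(1)$.*

*Proof.* Put $y=k/n$, $h=\sigma(y)/\sqrt n$, $z=(x-y)/h$ and $\eta=(1-2y)/(3y(1-y))$. For $|z|\le h^{-1/3}$, Taylor's formula gives

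$$\log\frac{\ell(x)}{\ell(y)}=-\frac{z^2}2+\eta hz^3+O(h^2z^4).$$

For $|z|>h^{-1/3}$, we use the bound $\ell(x)/\ell(y)\le e^{-y(1-y)z^2/2}$ from (13). Together these give constants $K,c>0$ such that, for large $n$,

$$\Big|\frac{\ell(x)}{\ell(y)}-e^{-z^2/2}(1+\eta hz^3)\Big|\le Kh^2e^{-cz^2}\quad\text{for all }x\in[0,1].$$

Since $|y-v|=O(h)$, (7) shows that $\int e^{-cz^2}(1+|z|)\,d\pi=O\big(\int e^{-z^2/2}d\pi\big)$. With $M_j=M_j(y,h)$, we obtain

$$\begin{aligned}d(n,k)=-nh\int z\,d\pi_{n,k}&=-nh\,\frac{M_1+\eta hM_4+O(h^2)}{1+\eta hM_3+O(h^2)}\\&=-y(1-y)\,s(y,h)+\frac{2y-1}{3}(M_4-M_1M_3)+O(h).\end{aligned}$$

The second term is bounded, and it tends to $2v-1$ if $v$ is flat. For the first term, apply (9), noting that $y(1-y)-v(1-v)=O(h_n)$ and $|y-v-th_n|+|h-h_n|=O(h_n^2)$. □

The next lemma passes from intervals with an endpoint at $v$ to all nearby intervals. For a non-atomic Radon measure $\nu$ with support $\mathbb R$, let

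$$\kappa^*(\nu)=\sup_{z\in\mathbb R,\ r>0}\Big|\log\frac{\nu(z,z+r)}{\nu(z-r,z)}\Big| .$$

**Lemma 6.** *For $\pi$-almost every $v$ with $\kappa(v)<\infty$, the following hold: $v\in T$; each tangent measure $\nu$ at $v$ is non-atomic and has support $\mathbb R$; and the supremum of $\kappa^*(\nu)$ over these measures equals $\kappa(v)$.*

*Proof.* By inner regularity and the density theorem, $\pi$-almost every $v$ with $\kappa(v)<\infty$ has the following property. For each rational $q>\kappa(v)$, there are $h_0>0$ and a compact set $H\ni v$ such that (5) holds at all points of $H$ for all $h\le h_0$, and

$$\pi(B(v,h)\setminus H)=o\big(\pi(B(v,h))\big).\tag{14}$$

Fix such $v$, $q$ and $H$, and let $c=1/(1+e^q)$. For $u\in H$ and $h\le h_0$, each open half of $B(u,h)$ has mass at least $c\,\pi(B(u,h))$.

Let $h\le h_0$. If $H\cap[v+h,v+2h)$ is nonempty and $u$ is its least point, then

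$$c\,\pi\big(H\cap[v+h,v+2h)\big)\le c\,\pi(B(u,h))\le\pi(u-h,u)\le\pi(v,v+h)+\pi(B(v,2h)\setminus H).$$

Adding the analogous bound on the left of $v$, we get

$$\pi(B(v,2h))\le(1+1/c)\,\pi(B(v,h))+(1+2/c)\,\pi(B(v,2h)\setminus H).$$

By (14), the last term can be absorbed into the left side for small $h$. Together with (5), this proves $v\in T$.

Now let $\nu_j=\pi_{v,r_j}\to\nu$ with $r_j\to 0$, and put $H_j=(H-v)/r_j$. By (14) and (6), $\nu_j(I\setminus H_j)\to0$ for every bounded interval $I$.

Suppose $\nu\{z\}>0$. Choose $r>0$ with $\nu[z+r/2,z+2r]<c\,\nu\{z\}$. For large $j$, the set $H_j\cap[z-r/2,z+r/2]$ is nonempty; let $z_j$ be its greatest point. Since $B(z_j,r)\supset B(z,r/2)$,

$$c\,\nu\{z\}\le\liminf_jc\,\nu_j(B(z_j,r))\le\limsup_j\nu_j(z_j,z_j+r)\le\nu[z+r/2,z+2r].$$

This is a contradiction, so $\nu$ is non-atomic.

Each $z$ in the support of $\nu$ is a limit of points $z_j\in H_j$. Passing to the limit in (5) shows that, for every $r>0$, the masses $\nu(z,z+r)$ and $\nu(z-r,z)$ are within a factor $e^q$ of each other. Their sum is positive, so both are positive. Thus no point of the support is an endpoint of a complementary interval. Hence the support is $\mathbb R$, and $\kappa^*(\nu)\le q$. Letting $q\downarrow\kappa(v)$ gives $\kappa^*(\nu)\le\kappa(v)$.

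Conversely, take a tangent measure $\nu$ along a sequence realizing the upper limit that defines $\kappa(v)$. Then $\kappa(v)=|\log(\nu(0,1)/\nu(-1,0))|\le\kappa^*(\nu)$. □

The last lemma is a standard property of regular martingales; compare [11]. We include its short proof.

**Lemma 7.** *A.s. on $\{0<V<1\}$, either $D_n$ has a finite limit, or $\limsup_nD_n=\infty$ and $\liminf_nD_n=-\infty$.*

*Proof.* Let $U_n=\max\{d(n+1,S_n),\,d(n+1,S_n+1)\}$, which is $\mathcal G_n$-measurable. Since $p(n,S_n)\to V$ a.s.,

$$\liminf_nP(D_{n+1}=U_n\mid\mathcal G_n)\ge\min\{V,1-V\}\quad\text{a.s.}$$

By the conditional Borel–Cantelli lemma, a.s. on $\{0<V<1\}$, if $U_n$ exceeds an integer $K$ infinitely often, then so does $D_{n+1}$. Hence $\sup_nD_n<\infty$ implies $\sup_nU_n<\infty$ there.

For $K\in\mathbb N$, let $\tau=\inf\{n\ge0:U_n>K\}$. The martingale $D_{n\wedge\tau}$ is bounded above by $K$, so it converges a.s. Thus $D_n$ converges a.s. on $\{\sup_nU_n<\infty\}$. The same argument applies to $-D_n$. □

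*Proof of Theorem 1.* If $\pi\{0\}>0$, then a.s. on $\{V=0\}$ we have $S_n=0$ and

$$|D_n|\le\frac1{\pi\{0\}}\int nx(1-x)^n\pi(dx)\to0$$

by dominated convergence. The case $V=1$ is symmetric. Since $a_n\le a_1n$, it follows that $C(a_n)\to0$ a.s. on $\{V\in\{0,1\}\}$.

If $v\in(0,1)\setminus T$, Lemmas 2 and 4 give $\limsup_n|C_n|=\infty$, $P_v$-a.s. Since $a_n\ge a_1\sqrt n$, this proves the assertion on $\{0<V<1,\ \kappa(V)=\infty\}$.

By Lemma 6, it remains to prove (11) on $\{V\in T\}$. We treat the upper limit; the lower limit is handled in the same way with $-d$. Let

$$d_n^*(v)=\max\{d(n,k):|k/n-v|\le Ah_n(v)\},\qquad U(v)=\limsup_n\frac{a_n}{n}\,d_n^*(v).$$

Lemma 2 gives $\limsup_nC(a_n)\ge U(V)$ a.s. on $\{V\in T\}$.

For the reverse inequality, fix a rational $q$ and an integer $N$. Let $H$ be the Borel set of those $v\in T$ with $(a_n/n)\,d_n^*(v)\le q$ for all $n\ge N$. By Lemma 3, a.s. on $\{V\in H\}$ there are $u_n\in H$ with $\sqrt n\,|\overline X_n-u_n|\to0$. Since $\sigma(u_n)\to\sigma(V)>0$, eventually $|\overline X_n-u_n|\le Ah_n(u_n)$, and then

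$$C(a_n)\le\frac{a_n}{n}\,d_n^*(u_n)\le q.$$

Taking all $q$ and $N$ gives

$$\limsup_nC(a_n)=U(V)\quad\text{a.s. on }\{V\in T\}.\tag{15}$$

By Lemma 5, $d_n^*(v)-\max_{|t|\le A}\psi_n(v,t)$ is bounded for $v\in T$, and it tends to 0 if $v$ is flat. So (15) yields (11) when $a_n/n\to0$, and also when $V$ is flat.

Finally, suppose $\lim_na_n/n>0$ and $V\in T$ is not flat. Then $V\notin\Gamma$. By (9) and $h_n-h_{n+1}=O(h_n^3)$, the sequence $\max_{|t|\le1}|\psi_n(V,t)|$ is unbounded. By Lemmas 5 and 2, $D_n$ is a.s. unbounded, and Lemma 7 gives $\limsup_nD_n=\infty$. Both sides of (15) are therefore $+\infty$. A bounded error does not change this, so (11) holds again. □

For $a_n=\sqrt n$, the right side of (11) can be estimated through $\kappa$ alone.

**Theorem 8.** *For every prior $\pi$, the inequalities* (3) *hold a.s. on $\{0<V<1\}$. Consequently:*

(a) *$\sup_n|C_n|<\infty$ a.s. if and only if $\kappa<\infty$, $\pi$-a.e. on $(0,1)$;*

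(b) *$C_n\to0$ a.s. if and only if $\kappa=0$, $\pi$-a.e. on $(0,1)$.*

We need a quantitative Gaussian form of the relation mentioned in remark (iii) of Section 1.

**Lemma 9.** *Let $\nu$ be a non-atomic Radon measure with support $\mathbb R$ and $q=\kappa^*(\nu)<\infty$. Put $L(\nu)=\sup_{z\in\mathbb R,\,r>0}r|s_\nu(z,r)|$. Then*

$$\tfrac17\min\{q,\sqrt q\}\le L(\nu)\le2\min\{q,\sqrt q\}.$$

*Proof.* Both $q$ and $L=L(\nu)$ are unchanged by translating, dilating or reflecting $\nu$. Let $\langle\cdot\rangle$ denote expectation under the probability proportional to $e^{-z^2/2}\nu(dz)$. For the upper bound, it suffices to estimate $s_\nu(0,1)=\langle z\rangle$.

The function $N(t)=\nu(-t,t)$ satisfies $N(2t)\le(1+e^q)N(t)$. So $\nu$ has polynomial growth, and

$$\int e^{-z^2/8}\,d\nu=\int_0^\infty N(2t)\,te^{-t^2/2}dt\le(1+e^q)\int e^{-z^2/2}\,d\nu .$$

That is, $\langle e^{3z^2/8}\rangle\le1+e^q$. By Jensen's inequality,

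$$\langle z^2\rangle\le\tfrac83\log(1+e^q)\le4\max\{1,q\}.$$

This settles the case $q\ge1$. For $q\le1$, put $\delta(t)=\nu(0,t)-\nu(-t,0)$. Then $|\delta|\le\tanh(q/2)N\le qN/2$. Moreover,

$$\int ze^{-z^2/2}d\nu=\int_0^\infty(t^2-1)e^{-t^2/2}\delta(t)\,dt,\qquad\int_a^\infty|t^2-1|e^{-t^2/2}dt\le(2+a)e^{-a^2/2}\quad(a\ge0).$$

Fubini's theorem now gives $|\langle z\rangle|\le\frac q2\,(2+\langle|z|\rangle)\le2q$.

For the lower bound, let $\Phi$ be a continuous function with $\Phi(b)-\Phi(a)=\nu(a,b)$ for $a<b$. Put $\Phi_r=\Phi*\phi_r$ and $g_r=\Phi_r'=\nu*\phi_r$. By the heat equation,

$$|\partial_r\Phi_r|=r|g_r'|\le L\,\Phi_r'.$$

Hence $\Phi_r(y+Lr)$ is nondecreasing in $r$, and $\Phi_r(y-Lr)$ is nonincreasing. Both tend to $\Phi(y)$ as $r\downarrow0$, so

$$\Phi_r(y-Lr)\le\Phi(y)\le\Phi_r(y+Lr).$$

Suppose $Lr\le1/4$. Since $\log g_r$ is Lipschitz with constant $L/r$,

$$\frac{\nu(0,1)}{\nu(-1,0)}\le\frac{\int_{-Lr}^{1+Lr}g_r\,d\lambda}{\int_{-1+Lr}^{-Lr}g_r\,d\lambda}\le\frac{1+2Lr}{1-2Lr}\,e^{2L/r}\le e^{5Lr+2L/r}.$$

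By invariance, $q\le5Lr+2L/r$. If $L\le1/4$, take $r=1$ to get $q\le7L$. If $L>1/4$, take $r=1/(4L)$ to get $q\le5/4+8L^2\le28L^2$. In both cases $\min\{q,\sqrt q\}\le7L$. □

*Proof of Theorem 8.* On $\{0<V<1,\ \kappa(V)=\infty\}$, (3) is part of Theorem 1. So suppose $V=v$ is a point where the conclusions of Lemma 6 hold, and put $\Lambda=\limsup_n|C_n|/\sigma(v)$. By Theorem 1, outside a null set,

$$\Lambda=\limsup_n\ \max_{|t|\le A}\ h_n|s(v+th_n,h_n)|\quad\text{for every }A\in\mathbb N.\tag{16}$$

Take a subsequence realizing this upper limit for $A=1$, along which $\pi_{v,h_n}$ converges. By (8), $\Lambda\le L(\nu)$ for some tangent measure $\nu$.

Conversely, let $\nu=\lim_j\pi_{v,r_j}$ be any tangent measure, and fix $z\in\mathbb R$ and $r>0$. By (8),

$$r|s_\nu(z,r)|=\lim_j\ rr_j\,|s(v+zr_j,\,rr_j)|.$$

By (9), replacing $rr_j$ by the nearest $h_n$ does not change this limit. Applying (16) with $A>|z|/r$ gives $r|s_\nu(z,r)|\le\Lambda$.

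Thus $\Lambda=\sup_\nu L(\nu)$, and (3) follows from Lemmas 6 and 9. Since $C_n\to0$ a.s. on $\{V\in\{0,1\}\}$, statements (a) and (b) follow from (3). □

Two comments compare Theorem 8 with [2].

First, $\kappa(v)=0$ whenever $0<F'(v)<\infty$. So (b) applies to every absolutely continuous prior. It also applies to the singular continuous measures for which the quotient defining $\kappa$ tends to 1 uniformly; see [1] and [8] for their existence.

Second, Theorem 8 contains [2, Theorem 2]. Put $W_n=\sqrt n(\overline X_n-V)$, so that $C_n=E(W_n\mid\mathcal G_n)$. All moments of $W_n$ are bounded in $n$, so $C_n\to0$ a.s. implies $E|C_n|^r\to0$ for all $r>0$. If $v$ belongs to the set $\Delta$ of atoms of $\pi$ and $J=I_{\{V=v\}}$, then splitting $W_n=JW_n+(1-J)W_n$ gives

$$E\big(J\,|C_n-W_n|\big)\le E\big(|W_n|\,|J-E(J\mid\mathcal G_n)|\big)\to0.$$

Hence $C_n-I_{\{V\in\Delta\}}W_n\to0$ in probability whenever $\kappa=0$, $\pi$-a.e. outside $\Delta$. The stable limit in [2] then follows from the stable convergence of $W_n$ to $\mathcal N(0,V(1-V))$; see [4, Theorem 3.1].

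We turn to $a_n=n$. Let $f(v)=F'(v)$ where this derivative exists and is finite, and $f(v)=0$ elsewhere. Thus $f$ is a density of the absolutely continuous part of $\pi$.

**Theorem 10.** *Let $\pi$ be any prior.*

(a) *$f>0$ on $\Gamma$, the measures $\pi$ and $\lambda$ are equivalent on $\Gamma$, and $f$ has an approximate derivative $f'$ at almost every point of $\Gamma$.*

(b) *A.s. on $\{V\in\Gamma\}$, $D_n$ converges to the random variable $D$ in* (4).

(c) *A.s. on $\{V\in(0,1)\setminus\Gamma\}$, $\limsup_nD_n=\infty$ and $\liminf_nD_n=-\infty$.*

*In particular, $D_n=\sqrt n\,C_n$ converges a.s. if and only if $\pi((0,1)\setminus\Gamma)=0$.*

*Proof.* Recall that $\Gamma\subset T$. By (9), a point $v\in T$ lies in $\Gamma$ if and only if $\max_{|t|\le1}|\psi_n(v,t)|$ is bounded in $n$. By Theorem 1 and Lemma 6, a.s. on $\{0<V<1\}$, the sequence $D_n$ is thus bounded if and only if $V\in\Gamma$. Lemma 7 now gives (c), and also the convergence of $D_n$ on $\{V\in\Gamma\}$. Since $D_n\to0$ a.s. on $\{V\in\{0,1\}\}$, the final assertion follows.

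On $\{V\in\Gamma\}$, the two quantities in (11), with $a_n=n$ and $A=1$, are a.s. equal and finite. Points of $\Gamma$ are flat. So (9) shows that, for $\pi$-almost every $v\in\Gamma$, there is a real number $s_0(v)$ with

$$\sup_{|y-v|\le h}|s(y,h)-s_0(v)|\to0\quad\text{as }h\downarrow0,\tag{17}$$

and that $D_n\to2V-1-V(1-V)s_0(V)$ a.s. on $\{V\in\Gamma\}$. It remains to prove (a) and the identity $s_0=f'/f$.

Fix $v\in\Gamma$ and a smooth even probability density $\chi$ supported in $[-1,1]$. Set

$$m(h)=\int\log f_h(v+th)\,\chi(t)\,dt.$$

The heat equation gives $\partial_h\log f_h=h(\partial_ys+s^2)$. Integrating by parts,

$$m'(h)=\int\big(t\chi(t)-\chi'(t)\big)\,s(v+th,h)\,dt+h\int s(v+th,h)^2\chi(t)\,dt .$$

This is bounded for small $h$, so $m(0+)$ exists and is finite. Also $\log f_h(v)-m(h)=O(h)$, so $f_h(v)\to e^{m(0+)}$. By (10), $F$ is differentiable at $v$ and $f(v)=e^{m(0+)}>0$. The singular part of $\pi$ gives no mass to the set where $F'$ exists and is finite. Hence $\pi$ and $\lambda$ are equivalent on $\Gamma$.

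Suppose now that (17) holds at $v$. Then $m'(h)\to0$, because $t\chi(t)$ and $\chi'(t)$ have integral 0. Also $\log f_h(v+th)=m(h)+th\,s_0(v)+o(h)$, uniformly for $|t|\le1$. Therefore

$$\epsilon(v,h):=\frac1h\sup_{|y-v|\le h}\big|\log f_h(y)-\log f(v)-s_0(v)(y-v)\big|\to0 .$$

By Egorov's theorem, almost all of $\Gamma$ is covered by countably many Borel sets $H$ on each of which this convergence is uniform. Let $v,w\in H$ and $h=|w-v|>0$. Comparing the expansions of $\log f_h(w)$ at $v$ and at $w$ gives

$$|\log f(w)-\log f(v)-s_0(v)(w-v)|\le h\,\{\epsilon(v,h)+\epsilon(w,h)\}=o(h).$$

So $f$ has approximate derivative $s_0(v)f(v)$ at every $v\in H$ where $H$ has Lebesgue density 1. □

The hypotheses are easy to check under pointwise smoothness. No uniformity, and no condition near 0 or 1, is needed.

**Corollary 11.** *For $0<\alpha\le1$, let $\Gamma_\alpha$ be the set of those $v\in(0,1)$ such that $f(v)>0$ and*

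$$F(v+t)=F(v)+f(v)t+O(|t|^{1+\alpha})\quad\text{as }t\to0.$$

*Then $\overline X_n-E(X_{n+1}\mid\mathcal G_n)=O(n^{-(1+\alpha)/2})$ a.s. on $\{V\in\Gamma_\alpha\}$, and $\Gamma_1\subset\Gamma$. In particular,* (2) *and* (4) *hold whenever $\pi$ has a density which is differentiable $\pi$-a.e.*

*Proof.* Let $v\in\Gamma_\alpha$, so that $\kappa(v)=0$. The function $R(x)=F(x)-F(v)-f(v)(x-v)$ satisfies $|R(x)|\le K|x-v|^{1+\alpha}$ on all of $\mathbb R$, for some $K$. Hence, for $|y-v|\le h$,

$$f_h(y)=f(v)+R*\phi_h'(y)=f(v)+O(h^\alpha),\qquad f_h'(y)=R*\phi_h''(y)=O(h^{\alpha-1}).$$

So $s(y,h)=O(h^{\alpha-1})$, and Theorems 1 and 10 apply. Finally, a point of $(0,1)$ where a density of $\pi$ is positive and differentiable belongs to $\Gamma_1$. □

## 4. Miscellaneous results

We close by comparing the condition in Theorem 10 with more familiar ones.

### 4.1. Convergence in mean

Let $\mu(dx)=x(1-x)\pi(dx)$, regarded as a measure on the whole line. Part (a) below identifies the priors for which the $L^1$ bound used in [2] and [3] is available.

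**Proposition 12.** (a) *$\sup_nE|D_n|<\infty$ if and only if $\mu$ has a density of bounded variation on $\mathbb R$.*

(b) *Let $1\le r<\infty$. Then $D_n$ converges in $L^r$ if and only if $\mu$ has a density $g$ which is absolutely continuous on $\mathbb R$ and satisfies $\int_{\{f>0\}}|g'/f|^rf\,d\lambda<\infty$.*

*Proof.* For a function $u$ on $[0,1]$, let $u_n(x)=\sum_k u(k/n)\binom nkx^k(1-x)^{n-k}$ be its Bernstein polynomial. Since $x(1-x)\ell'(x)=(k-nx)\ell(x)$,

$$E\big(D_n\,u(\overline X_n)\big)=E\big((S_n-nV)\,u(\overline X_n)\big)=\int u_n'\,d\mu.\tag{18}$$

Recall that $|u_n|\le\sup|u|$ on $[0,1]$, and that $u_n'\to u'$ uniformly there if $u$ is $C^1$.

(a) If $\sup_nE|D_n|=K<\infty$, then (18) gives $|\int u'd\mu|\le K\sup|u|$ for all $u\in C^1_c(\mathbb R)$. So the distributional derivative $\mu'$ is a finite signed measure, which is the stated condition. Conversely, if $\mu'$ is such a measure, it is carried by $[0,1]$, and the right side of (18) equals $-\int u_n\,d\mu'$. Choosing $u(k/n)=\operatorname{sign}d(n,k)$ bounds $E|D_n|$ by the total variation of $\mu'$.

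(b) Suppose $D_n$ converges in $L^r$. Being a martingale, it also converges a.s. By Theorem 10, $\pi$ has density $f$ on $(0,1)$, and the limit has the form $\delta(V)$ with $\delta\in L^r(\pi)$ and $\delta(0)=\delta(1)=0$. Passing to the limit in (18) gives $\int u'd\mu=\int u\,\delta f\,d\lambda$ for $u\in C_c^1(\mathbb R)$. So $\mu$ has an absolutely continuous density $g$ with $g'=-\delta f$, as required.

Conversely, let $g$ be as stated. Define $\delta=-g'/f$ on $(0,1)\cap\{f>0\}$ and $\delta=0$ elsewhere. We have $g(0)=g(1)=0$, and $g'=0$ a.e. on $\{g=0\}$. Integration by parts in (18) then gives

$$E\big(D_n\,u(\overline X_n)\big)=\int u_n\,\delta\,d\pi=E\big(\delta(V)\,u(\overline X_n)\big)\quad\text{for all }u.$$

Thus $D_n=E(\delta(V)\mid S_n)=E(\delta(V)\mid\mathcal G_n)$, which converges in $L^r$. □

### 4.2. Two examples

By Theorem 10 and Corollary 11, (2) lies between a.e. differentiability and a.e. approximate differentiability of the density. We show that it is equivalent to neither.

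In both examples, $\pi$ has a density on $(0,1)$ proportional to $w=1+\sum_{j\ge1}g_j$. The $g_j$ are smooth on $\mathbb R$, have bounded derivatives, and satisfy $\|g_j\|\le4^{-j}$ in the supremum norm. So $w$ is continuous and $2/3\le w\le4/3$. Gaussian tails being negligible, a point $v\in(0,1)$ lies in $\Gamma$ if and only if

$$\limsup_{h\downarrow0}\ \sup_{|y-v|\le h}|w*\phi_h'(y)|<\infty.\tag{19}$$

Let $\chi_j:\mathbb R\to[0,1]$ be smooth and 1-periodic, equal to 1 near the integers and to 0 at distance at least $2^{-j-1}$ from them. We will choose numbers $1=r_0>r_1>\cdots$, with each $1/r_j$ an integer, and put

$$O_j=\{x:\operatorname{dist}(x,r_j\mathbb Z)<2^{-j}r_j\}.$$

Since $\lambda(O_j\cap(0,1))\le2^{1-j}$, almost every point of $(0,1)$ lies in only finitely many $O_j$.

**Example 13.** *There is a positive continuous density, satisfying no Hölder condition at any point, for which* (2) *holds.*

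Take $g_j(x)=4^{-j}\chi_j(x/r_j)\sin(N_jx)$. Given $g_1,\ldots,g_{j-1}$, first choose $r_j\le4^{-j^2}$ with $r_j\sum_{i<j}\|g_i'\|\le4^{-j-1}$.

Let $v\notin O_j$ and $|y-v|\le h$. For $x$ in the support of $\chi_j(\cdot/r_j)$, we have

$$h+|y-x|\ge|x-v|\ge2^{-j-1}r_j.$$

Also $|\phi_h^{(m)}(t)|\le K(h+|t|)^{-m-1}$ for $m=1,2$, with $K$ an absolute constant. One integration by parts therefore gives $|g_j*\phi_h'(y)|\le K_j/N_j$, where $K_j$ does not depend on $v$, $y$, $h$ or $N_j$. Choose $N_j$ so large that $K_j/N_j\le2^{-j}$ and $g_j$ takes both values $\pm4^{-j}$ in every interval of length $2r_j$.

If $v\notin O_j$ for all $j>J$, the supremum in (19) is at most $1+\sum_{j\le J}\|g_j'\|$. Hence $\pi(\Gamma)=1$, and (2) holds. However, the oscillation of $w$ on every interval of length $2r_j$ is at least

$$4^{-j}\Big(2-\frac12-\frac23\Big)>\frac{4^{-j}}2.$$

Since $r_j\le4^{-j^2}$, this rules out a Hölder condition of any order at any point.

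**Example 14.** *There is a positive density, Hölder of every order less than 1 and approximately differentiable a.e., for which $\limsup_nD_n=\infty$ and $\liminf_nD_n=-\infty$ a.s.*

Take $g_j(x)=\eta_j\chi_j(x/r_j)$ with $\eta_j=r_j\log(1/r_j)$. Since $\chi_j$ is periodic and not constant, $c_j=\|\chi_j*\phi_1'\|>0$. Choose $r_j$ inductively, so small that

$$\eta_j\le4^{-j}r_{j-1},\qquad c_j\log(1/r_j)\ge j+\sum_{i<j}\|g_i'\|,$$

and that the Hölder constant of order $j/(j+1)$ of $g_j$ is at most $2^{-j}$. Then $w$ is Hölder of every order less than 1. For each $J$, it agrees with a smooth function outside $\bigcup_{j>J}O_j$. So it is approximately differentiable a.e.

Now fix $v\in(0,1)$ and take $h=r_j$. By periodicity, $|g_j*\phi_h'(y)|=c_j\log(1/r_j)$ for some $y$ with $|y-v|\le h$. Further, $\|g_i*\phi_h'\|\le\|g_i'\|$ for $i<j$, and $\|g_i*\phi_h'\|\le\eta_i/r_j\le4^{-i}$ for $i>j$. Hence $|w*\phi_h'(y)|\ge j-1$, and (19) fails. Thus $\Gamma$ is empty, and Theorem 10(c) applies.
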